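\documentclass[11pt,a4paper]{article}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\OO}{\mathcal{O}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\OPT}{\mathsf{OPT}}
\newcommand{\poly}{\operatorname{poly}}
\newcommand{\vb}{\mathbf{b}}
\newcommand{\vc}{\mathbf{c}}
\newcommand{\ve}{\mathbf{e}}
\newcommand{\vg}{\mathbf{g}}
\newcommand{\vh}{\mathbf{h}}
\newcommand{\vk}{\mathbf{k}}
\newcommand{\vl}{\bm{\ell}}
\newcommand{\vp}{\mathbf{p}}
\newcommand{\vq}{\mathbf{q}}
\newcommand{\vr}{\mathbf{r}}
\newcommand{\vu}{\mathbf{u}}
\newcommand{\vw}{\mathbf{w}}
\newcommand{\vx}{\mathbf{x}}
\newcommand{\vy}{\mathbf{y}}
\newcommand{\vz}{\mathbf{z}}
\newcommand{\vzero}{\mathbf{0}}

\title{A short proof of the approximation schemes for\\ integer programming with resource augmentation}
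\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Integer programming is NP-hard even with a single equation. Brinkop, Chen, Chen, Jansen and Zhang showed that a small violation of the constraints makes it tractable. For $m$ equations with coefficients bounded by $\Delta$, they find in $f(m,\varepsilon)\cdot\poly(|I|)$ time an integer point that costs no more than the optimum and misses each equation by at most $\varepsilon\Delta$. They also proved two theorems of this kind for $n$-fold integer programs.

This paper derives all three theorems from one short lemma: pipage rounding that starts at a vertex stops within $m$ moves. We keep the original mixed integer relaxation, but need no count of fractional variables, no rank estimates for submatrices, no total unimodularity and no separate greedy rounding. The theorem on nonnegative $n$-fold programs becomes a direct reduction. For both $n$-fold theorems, the bound on the running time drops from triply to doubly exponential in the parameters.
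\end{abstract}

\section{Introduction}

We consider integer programs (IPs) of the form
\begin{equation}\label{eq:ip}
\min\{\vw\vx : H\vx=\vb,\ \vl\le\vx\le\vu,\ \vx\in\Z^n\},
\end{equation}
where $H$ has $m$ rows, $\vl,\vu\in\Z^n$, and $\Delta=\|H\|_\infty$ is the largest absolute value of an entry of $H$. As the problem is NP-hard, efficient algorithms are known only under assumptions on $H$.

Lenstra~\cite{Len} and Kannan~\cite{Kan} handled the case of few variables. For few constraints, Papadimitriou~\cite{Pap} gave a pseudo-polynomial algorithm, which Eisenbrand and Weismantel~\cite{EW} accelerated. A third tractable class consists of the $n$-fold IPs. Their variables form blocks $\vx^1,\dots,\vx^n\in\Z^t$, subject to a few global constraints $\sum_iD^i\vx^i=\vb^0$ and to local constraints $A^i\vx^i=\vb^i$; see~\cite{CEHRW}.

In the last two cases the running time grows with $\Delta$, as it must for exact algorithms unless Subset Sum is in P. Brinkop, Chen, Chen, Jansen and Zhang~\cite{BCCJZ} removed this dependence under \emph{resource augmentation}. The output may violate the equations slightly, but its cost is compared with the optimum $\OPT$ of the unrelaxed program. Our aim is a simpler proof of their results.

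\subsection{Our contribution}

We prove the three theorems of~\cite{BCCJZ}, numbered as they are there. In each of them the program is assumed feasible, and $\varepsilon>0$ is arbitrarily small. The first concerns IPs with few constraints.

\begin{theorem}\label{thm:few}
Let $H\in\Q^{m\times n}$ in~\eqref{eq:ip}. In time $2^{(m/\varepsilon)^{\OO(m)}}\cdot\poly(|I|)$ one can compute $\tilde\vx\in\Z^n$ with
\[
\vl\le\tilde\vx\le\vu,\qquad \|H\tilde\vx-\vb\|_\infty\le\varepsilon\Delta,\qquad \vw\tilde\vx\le\OPT .
\]
\end{theorem}

The running time is that of~\cite{BCCJZ}. The second theorem treats nonnegative $n$-fold IPs, with a multiplicative error.

\begin{theorem}\label{thm:nfold}
Let $A^i\in\Q_{\ge0}^{s_A\times t}$ and $D^i\in\Q_{\ge0}^{s_D\times t}$ for $i\in[n]$, and consider
\[
\min\Big\{\vw\vx:\ \sum_{i}D^i\vx^i=\vb^0,\ \ A^i\vx^i=\vb^i\ (i\in[n]),\ \ \vzero\le\vx\le\vu,\ \ \vx\in\Z^{nt}\Big\}.
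\]
In time $2^{(s_Dt/\varepsilon)^{\OO(s_Dt^2)}}\cdot\poly(|I|)$ one can compute $\tilde\vx\in\Z^{nt}$ with $\vzero\le\tilde\vx\le\vu$, $\vw\tilde\vx\le\OPT$, and
\[
(1-\varepsilon)\vb^0\le\sum_iD^i\tilde\vx^i\le(1+\varepsilon)\vb^0,\qquad
(1-\varepsilon)\vb^i\le A^i\tilde\vx^i\le(1+\varepsilon)\vb^i\quad(i\in[n]).
\]
\end{theorem}

The parameter dependence in~\cite{BCCJZ} is $2^{2^{(s_D/\varepsilon)^{\OO(s_D)}(s_At/\varepsilon)^{\OO(t)}}}$. Ours is one exponential lower and does not involve $s_A$.

The third theorem allows coefficients of either sign, and each block is drawn from a given list. We state it with multiplicities $d_i$, which cost nothing in the proof.

\begin{theorem}\label{thm:list}
Let $\kappa\ge1$ be an integer and put $\tau=(2\kappa+1)^t$. For $i\in[n]$, let $D^i\in\Q^{s\times t}$, let $\cP^i\subseteq\Z^t\cap[-\kappa,\kappa]^t$, and let $d_i\ge0$ be an integer given in binary. Let $\cS^i$ be the set of sums of exactly $d_i$ elements of $\cP^i$, with repetition allowed. Put $\Delta=\max_i\|D^i\|_\infty$, and consider
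\[
\min\Big\{\vw\vx:\ \sum_iD^i\vx^i=\vb^0,\ \ \vx^i\in\cS^i\ (i\in[n])\Big\}.
\]
In time $2^{(s\tau/\varepsilon)^{\OO(st)}}\cdot\poly(|I|)$ one can compute vectors $\tilde\vx^i\in\cS^i$ with
\[
\Big\|\sum_iD^i\tilde\vx^i-\vb^0\Big\|_\infty\le\varepsilon\Delta,\qquad \vw\tilde\vx\le\OPT .
\]
\end{theorem}

Theorem~3 of~\cite{BCCJZ} is the case $d_i=1$, in which $\cS^i=\cP^i$. The bound given there is $2^{(s\kappa^t/\varepsilon)^{\OO(s\kappa^t)}}\cdot\poly(|I|)$, where $\kappa^t$ stands for the number $\tau$ of possible vectors. Thus the top exponent $s\tau$ improves to $st$.

\subsection{Technical overview}

As in~\cite{BCCJZ}, we sort the columns into few classes of nearly equal vectors, and require only the sum of the variables in each class to be an integer. We solve this relaxation, fix the class sums, and take an optimal vertex.

A class that contains one fractional variable contains two. We shift value from the more expensive one to the cheaper one until one of them is integral. This \emph{move} hardly changes $H\vx$, because the two columns are nearly equal. It remains to bound the number of moves. Their directions are linearly independent, since each move retires a variable. The matrix $H$ is injective on their span, since we started at a vertex. So there are at most $m$ moves.

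This argument does not depend on the shape of a move. With cycles in place of pairs it proves Theorem~\ref{thm:list}. Theorem~\ref{thm:nfold} then follows by a change of variables.

\subsubsection{Comparison to prior works}

The grouping of similar columns and the resulting mixed integer program are due to~\cite{BCCJZ}. So is the idea of splitting a variable into a coarse and a fine part for Theorem~\ref{thm:nfold}. What we replace is the analysis.

Brinkop et al.\ first bound the number of fractional \emph{variables}, and then design a rounding rule. Both steps depend on the structure of the relaxation.
\begin{itemize}
\item For Theorem~\ref{thm:few}, they compare the numbers of rows and columns of a submatrix to get at most $2m$ fractional variables. These are then sorted by cost and rounded greedily.
\item For Theorem~\ref{thm:list}, the count takes four further statements: one on intersections of kernels, one on totally unimodular systems, a rank bound and a nullity bound. A second greedy rule follows.\footnote{That rule first sets the cheapest fractional variable to $1$, which can increase the cost. On a $2\times2$ assignment with all values $1/2$ and costs $\left(\begin{smallmatrix}0&1\\1&10\end{smallmatrix}\right)$, it turns cost $6$ into cost $10$. This can be repaired using total unimodularity. The issue does not arise in our proof.}
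\item For Theorem~\ref{thm:nfold}, they build a third mixed integer program that combines the first two, and run both rounding procedures on it.
\end{itemize}
The number of \emph{moves}, in contrast, is at most the number of relaxed equations, whatever the other constraints are. Hence Lemma~\ref{lem:moves} replaces both counting arguments and both greedy rules. The multiplicities in Theorem~\ref{thm:list} make the third program unnecessary.

The moves themselves are the pipage steps of Ageev and Sviridenko~\cite{AS}. Behind Lemma~\ref{lem:moves} is the familiar fact that a vertex of a polytope cut by $m$ hyperplanes lies on a face of the polytope of dimension at most $m$. Grandoni and Zenklusen~\cite{GZ} used this for matroids with several budgets, and Cslovjecsek et al.~\cite{CEHRW} used it for $n$-fold programs. Closest in spirit is the work of Aprile et al.~\cite{Apr} on totally unimodular systems with a few additional rows. They round an LP solution to a nearby integer point, and they measure circuits by their effect on the additional rows. We claim no novelty for these tools. Our point is that, in the form of Lemma~\ref{lem:moves}, they do all of the rounding that the three theorems require.

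\subsection{Related work}

Dadush~\cite{Dad} studied a different notion of approximate integer programming, in which the feasible body is dilated. Buchem, Rohwedder, Vredeveld and Wiese~\cite{BRVW} obtained additive schemes for load balancing from a relaxation with integral counts per size class and fractional job assignments. Jansen, Ohnesorge and Schumacher~\cite{JOS} recently solved that relaxation in FPT time. We know of no earlier proof of Theorems~\ref{thm:few}--\ref{thm:list} other than those of~\cite{BCCJZ}.

\subsection{Preliminaries}

\noindent\textbf{Notations.} Vectors are boldface, $[n]=\{1,\dots,n\}$, and $\ve_j$ is the $j$-th unit vector. Floors and inequalities are taken entrywise, and $|I|$ is the input length. By decreasing $\varepsilon$ we assume that $1/\varepsilon$ is an integer and at least $2$. In Theorems~\ref{thm:few} and~\ref{thm:list} we divide the equations by $\Delta$, so that all coefficients lie in $[-1,1]$ and the permitted error is $\varepsilon$. (If $\Delta=0$ we do not scale, and every point satisfies the equations.)

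Besides linear programming we use one external result, the same as in~\cite{BCCJZ}.

\begin{theorem}[Lenstra~\cite{Len}, Kannan~\cite{Kan}]\label{thm:mip}
A rational mixed integer linear program with $K$ integer variables and any number of continuous variables can be solved in time $K^{\OO(K)}\cdot\poly(|I|)$.
\end{theorem}

\noindent\textbf{Moves.} Fix a cost vector $\vw$ and a polytope
\begin{equation}\label{eq:Q}
Q=\{\vx : H\vx=\vb,\ B\vx=\vy,\ \vl\le\vx\le\vu\},
\end{equation}
where $H$ has $m$ rows, $B$ is arbitrary, and $\vl,\vu$ are integral. A \emph{direction} at a point $\vx$ is a nonzero vector $\vg$ with entries in $\{0,\pm1\}$ that satisfies $B\vg=\vzero$ and is supported on the fractional coordinates of $\vx$. To \emph{move}, choose the sign of $\vg$ so that $\vw\vg\le0$, and go from $\vx$ along $\vg$ until the first coordinate in its support becomes an integer.

The step length is less than $1$, and no coordinate passes an integer. So a move preserves $B\vx$ and the bounds, and does not increase the cost. It may leave $Q$, but it changes $H\vx$ by at most $\|H\vg\|_\infty$ in each row.

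\begin{lemma}\label{lem:moves}
Every sequence of moves that starts at a vertex $\vx$ of $Q$ has length at most $m$.
\end{lemma}

\begin{proof}
Let $\vg^1,\dots,\vg^k$ be the directions used. Each move makes a coordinate in its own support integral, and all later directions vanish there. Hence $\vg^1,\dots,\vg^k$ are linearly independent. Any $\vg$ in their span satisfies $B\vg=\vzero$ and is supported on the fractional coordinates of $\vx$, where no bound is tight. If also $H\vg=\vzero$, then $\vx\pm\eta\vg\in Q$ for small $\eta>0$, and so $\vg=\vzero$ because $\vx$ is a vertex. Thus $H$ is injective on a space of dimension $k$, which gives $k\le m$.
\end{proof}

\section{IPs with few constraints -- Proof of Theorem~\ref{thm:few}}

\paragraph{Step 1: Relax to few integer variables.}
Let $\vh_1,\dots,\vh_n\in[-1,1]^m$ be the columns of $H$, and put $\delta=\varepsilon/m$. Partition the indices $j$ into classes $C$ according to the value of $\lfloor\vh_j/\delta\rfloor$. Solve
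\[
\min\Big\{\vw\vx:\ H\vx=\vb,\ \ \vl\le\vx\le\vu,\ \ \vx\in\R^n,\ \ \sum_{j\in C}x_j=y_C\in\Z\ \text{ for each class }C\Big\}.
\]
This is a relaxation of~\eqref{eq:ip}. Fixing $\vy$ at its optimal value leaves a polytope of the form~\eqref{eq:Q}, in which $B\vx$ lists the class sums. Compute an optimal vertex $\vx$ of it. Then $\vw\vx\le\OPT$.

\paragraph{Step 2: Move along pairs.}
Suppose that some $x_j$ is fractional. Its class has an integral sum, so it contains a second fractional variable $x_k$. Then $\vg=\ve_j-\ve_k$ is a direction, and $\|H\vg\|_\infty=\|\vh_j-\vh_k\|_\infty\le\delta$. Move, and repeat. By Lemma~\ref{lem:moves}, we reach an integer point $\tilde\vx$ after at most $m$ moves. It lies within the bounds, it costs at most $\OPT$, and $\|H\tilde\vx-\vb\|_\infty\le m\delta=\varepsilon$.

\paragraph{Running time.}
There are at most $(2m/\varepsilon+1)^m$ classes, so Theorem~\ref{thm:mip} solves the relaxation in time $2^{(m/\varepsilon)^{\OO(m)}}\cdot\poly(|I|)$. The rest is polynomial.\qed

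\section{Proof of Theorem~\ref{thm:list}}

\paragraph{Step 1: Relax to few integer variables.}
For $\vp\in\cP^i$, let $z_{i\vp}$ count how often block $i$ uses $\vp$, so that $\vx^i=\sum_{\vp}z_{i\vp}\,\vp$. Sums below range only over pairs with $\vp\in\cP^i$. Write
\[
H\vz=\sum_{i,\vp}z_{i\vp}\,D^i\vp ,
\]
so that $H$ has $s$ rows. Put $\delta=\varepsilon/(s\tau t\kappa)$, and partition the blocks $i$ into classes $C$ according to the matrix $\lfloor D^i/\delta\rfloor$. Minimize $\sum_{i,\vp}(\vw^i\vp)\,z_{i\vp}$ over real $z_{i\vp}\in[0,d_i]$ subject to
\[
H\vz=\vb^0,\qquad \sum_{\vp}z_{i\vp}=d_i\ \text{ for all }i,\qquad \sum_{i\in C}z_{i\vp}=y_{C\vp}\in\Z\ \text{ for all }C,\vp .
\]
This is a relaxation of the given program. Fix $\vy$ at its optimal value. The remaining polytope has the form~\eqref{eq:Q}, with the last two families of equations as the rows of $B$. Compute an optimal vertex $\vz$ of it. Its cost is at most $\OPT$.

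\paragraph{Step 2: Move along cycles.}
View $z_{i\vp}$ as an edge between a node $i$ and a node $(C,\vp)$, where $C$ is the class of $i$. This graph is bipartite, and the rows of $B$ prescribe an integral sum at every node. Hence no node meets exactly one fractional edge. If $\vz$ is not integral, the fractional edges therefore contain a cycle. Alternating signs $\pm1$ around this even cycle gives a direction $\vg$.

No edge joins different classes, so the cycle stays within one class $C$ and visits at most $\tau$ nodes $(C,\vp)$. Pair its edges at these nodes. Each pair contributes to $H\vg$ a vector $(D^i-D^{i'})\vp$ with $i,i'\in C$, whose entries are at most $t\kappa\delta$ in absolute value. Thus
\[
\|H\vg\|_\infty\le\tau t\kappa\delta=\varepsilon/s .
\]
Move, and repeat. By Lemma~\ref{lem:moves}, we reach an integer point $\tilde\vz$ after at most $s$ moves. It costs at most $\OPT$, and $\|H\tilde\vz-\vb^0\|_\infty\le\varepsilon$. It is nonnegative and still has the block sums $d_i$, so $\tilde\vx^i=\sum_\vp\tilde z_{i\vp}\,\vp$ belongs to $\cS^i$.

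\paragraph{Running time.}
The relaxation has at most $\tau(2/\delta+1)^{st}$ integer variables. Since $t\kappa\le\tau$, this number is $(s\tau/\varepsilon)^{\OO(st)}$, and Theorem~\ref{thm:mip} gives the stated bound.\qed

\section{Nonnegative $n$-fold IPs -- Proof of Theorem~\ref{thm:nfold}}

We reduce to Theorem~\ref{thm:list}. Let $A^i_j$ and $D^i_j$ be the $j$-th columns of $A^i$ and $D^i$.

\paragraph{Step 0: Tighten the bounds.}
By nonnegativity, every feasible $\vx$ has $x^i_jA^i_j\le\vb^i$ and $x^i_jD^i_j\le\vb^0$. So we lose no feasible point by lowering each $u^i_j$, if necessary, to the largest integer for which
\begin{equation}\label{eq:tight}
u^i_jA^i_j\le\vb^i\qquad\text{and}\qquad u^i_jD^i_j\le\vb^0 .
\end{equation}
If $u^i_j=0$, we may replace $D^i_j$ by $\vzero$. Now $D^i_j\le\vb^0$ for all $i,j$. A global constraint with right-hand side $0$ is then a zero row and always holds. Scale the other global constraints to have right-hand side $1$. All entries of $D^i_j$ and of $u^i_jD^i_j$ now lie in $[0,1]$.

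\paragraph{Step 1: Split the variables.}
Put $N=t/\varepsilon$ and $q^i_j=\lfloor u^i_j/N\rfloor$. The integers in $[0,u^i_j]$ are exactly the numbers
\begin{equation}\label{eq:split}
x^i_j=c^i_j+z^i_j,\qquad c^i_j=q^i_jk^i_j+r^i_j,
\end{equation}
with integers $0\le k^i_j<N$, $\ 0\le r^i_j\le(u^i_j\bmod N)$ and $0\le z^i_j\le q^i_j$. Indeed, $q^i_jk^i_j+z^i_j$ ranges over $0,\dots,Nq^i_j$, and $r^i_j$ supplies the remainder.

Let $\cP^i\subseteq\{0,\dots,N-1\}^{2t}$ consist of the pairs $(\vk^i,\vr^i)$ in these ranges that satisfy
\begin{equation}\label{eq:window}
A^i\vc^i\le\vb^i\le A^i\vc^i+A^i\vq^i .
\end{equation}
As $A^i$ is nonnegative, every $\vx^i$ of the form~\eqref{eq:split} has $A^i\vx^i$ between the two outer terms of~\eqref{eq:window}. By~\eqref{eq:tight}, these terms differ by $A^i\vq^i\le(t/N)\vb^i=\varepsilon\vb^i$. This has two consequences.
\begin{itemize}
\item[(a)] If $A^i\vx^i=\vb^i$, then $(\vk^i,\vr^i)\in\cP^i$.
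\item[(b)] If $(\vk^i,\vr^i)\in\cP^i$, then $(1-\varepsilon)\vb^i\le A^i\vx^i\le(1+\varepsilon)\vb^i$ for every choice of $\vz^i$.
\end{itemize}

\paragraph{Step 2: Apply Theorem~\ref{thm:list}.}
Substitute~\eqref{eq:split} into the objective and the global constraints, and replace the local constraints by $(\vk^i,\vr^i)\in\cP^i$. The result is an instance of Theorem~\ref{thm:list}. Each $(\vk^i,\vr^i)$ is a block with list $\cP^i$ and multiplicity $1$. Each $z^i_j$ is a block with list $\{0,1\}$ and multiplicity $q^i_j$, padded with zeros to width $2t$. The nonzero columns have the form $q^i_jD^i_j$ or $D^i_j$, so $\Delta\le1$.

By~(a), this instance has a feasible solution of cost $\OPT$. Apply Theorem~\ref{thm:list} and recover $\tilde\vx$ from~\eqref{eq:split}. Then $\tilde\vx$ is integral, $\vzero\le\tilde\vx\le\vu$, and $\vw\tilde\vx\le\OPT$. Each scaled global constraint is missed by at most $\varepsilon$, which is the required relative error. The local guarantee is~(b).

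\paragraph{Running time.}
Each $\cP^i$ is found by testing at most $N^{2t}$ pairs. We call Theorem~\ref{thm:list} with $s_D$ rows, width $2t$ and $\kappa=N$, so $\tau=(t/\varepsilon)^{\OO(t)}$. The total time is $2^{(s_Dt/\varepsilon)^{\OO(s_Dt^2)}}\cdot\poly(|I|)$.\qed

\section{Conclusion}

Each of the three schemes consists of one mixed integer program, one linear program, and at most one move per global constraint. With the unit vectors as lists, Theorem~\ref{thm:list} also gives an additive scheme for $n$-fold IPs whose only local conditions are $\vx^i\ge\vzero$ and $\sum_jx^i_j=d_i$. We do not settle the question of~\cite{BCCJZ} whether general $n$-fold IPs admit an additive scheme. We also do not know whether the doubly exponential dependence on $m$ in Theorem~\ref{thm:few} is necessary.

\end{document}
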